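\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\mm}{\mathfrak m_0}
\newcommand{\err}[1]{\TV(#1,\pi^\star|\rho)}
\newcommand{\nll}{\hat\pi_{\mathsf{CE,sgl}}}
\newcommand{\empce}{\hat\pi_{\mathsf{CE,ptl}}}
\newcommand{\empsel}{\hat\pi_{\mathsf{SEL,ptl}}}
\newcommand{\fullkl}{\hat\pi_{\mathsf{CE,ful}}}

\title{A Short Proof of the Fundamental Limits of\\ Knowledge Transfer over Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

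\begin{document}
\maketitle

\begin{abstract}
Zhao and Zhu determined how well a student can learn a teacher with $S$ inputs and $A$ labels from $n$ samples. The minimax rate in total variation is $\sqrt{SA/n}$ with hard labels, $SA/n$ when the probability of each sampled label is revealed, and $S/n$ with full soft labels. We give a short, self-contained proof of this characterization by working with the joint law of an input and its label. The three high-probability upper bounds follow from a union bound over the subsets of an alphabet, and the three lower bounds are three parameter choices in one construction. We never condition on how often an input is visited, and we need no concentration theorem for the missing mass. All constants are explicit, and all three high-probability bounds improve. In particular, squared error logit matching has error at most $(SA\log2+\log(1/\delta))/n$ with probability $1-\delta$.
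\end{abstract}

\section{Introduction}

A teacher that answers an input $s$ with a random label $a\sim\pi^\star(\cdot|s)$ may disclose just the label, the label with its probability, or the whole distribution $\pi^\star(\cdot|s)$. \citet{zz} call these protocols \textsf{Hard Labels}, \textsf{Partial SLs} (partial soft labels) and \textsf{Soft Labels}. Their main result gives the minimax rate of each protocol over finite domains, together with a loss whose minimizers attain it.

Their upper bounds for the first two protocols treat each input as a separate estimation problem with a random sample size, and most of the work lies in recombining these problems. For \textsf{Partial SLs}, they condition on the visit count of each input and apply a missing-mass concentration theorem there. They then control the ratios of true to empirical input frequencies by splitting the inputs into light and heavy ones and using a Chernoff bound. The expected risk takes a further argument with inverse binomial moments. Their lower bounds use three constructions: one is analyzed with Assouad's lemma and the Bretagnolle--Huber inequality, and two by computing posteriors. This suggests a question.

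\begin{center}
\textit{Can the three rates be derived without treating the inputs one at a time?}
\end{center}

They can. The student's error is the total variation between two distributions on input--label \emph{pairs}, and the number of sampled pairs is not random. For instance, a student that copies the teacher's probability on every observed pair errs by at most the mass of the unobserved pairs. That observation and a union bound are the whole proof of the high-probability rate for \textsf{Partial SLs}.

\subsection{Main Contributions and Clarifications}

Table~\ref{tab} lists the results. We prove all the upper and lower bounds in the theorems of \citet{zz}, for the same learners. This includes the bounds in expectation and the instance-dependent bound for maximum likelihood. Our statements hold for every $n\ge1$ and $\delta\in(0,1)$, and after each one we check that it implies the original.

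\begin{table}[htbp]
\centering
\caption{The bounds proved here, with $\varepsilon_K=(K\log2+\log(1/\delta))/n$. Lower bounds are in expectation, and the last column holds with probability at least $1-\delta$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
Transfer via & Lower bound & Loss & Performance\\\midrule
\textsf{Hard Labels} & $\frac18\min\{1,\sqrt{SA/(12n)}\}$ (Thm.~\ref{thm:lb1}) & $\mathsf{CE_{sgl}}$ & $\sqrt{2\varepsilon_{SA}}$ (Thm.~\ref{thm:mle})\\
\textsf{Partial SLs} & $\frac18\min\{1,SA/(16n)\}$ (Thm.~\ref{thm:lb2}) & $\mathsf{CE_{ptl}}$ & inconsistent (Thm.~\ref{thm:bias})\\
 & & $\mathsf{SEL_{ptl}}$ & $\varepsilon_{SA}$ (Thm.~\ref{thm:sel})\\
\textsf{Soft Labels} & $\frac18\min\{1,S/(8n)\}$ (Thm.~\ref{thm:lb3}) & $\mathsf{CE_{ful}}$ & $\varepsilon_S$ (Thm.~\ref{thm:full})
\end{tabular}
\end{table}

We also prove that the empirical cross-entropy loss $\mathsf{CE_{ptl}}$ is asymptotically biased. Here the original list of exceptional teachers is incomplete, so we prove a corrected statement (Remark~\ref{rmk:fix}).

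Complete proofs are in Appendices~\ref{app:min}--\ref{app:aux}. Besides elementary inequalities, they use two textbook facts, once each: Hoeffding's inequality for \textsf{Hard Labels}, and the strong law of large numbers for the bias of $\mathsf{CE_{ptl}}$.

\subsection{Related Works on the Proof Techniques}

We know of no proof of the full characterization other than that of \citet{zz}. The model, the learners, their closed forms and the rates are theirs. So are the use of missing mass in this problem, where they follow \citet{raj}, and the layout of the hard instances, with paired labels after \citet{pan} and a spare label or input. Our proof of the bias is essentially theirs.

The tools we substitute are classical. The union bound for the missing mass is the Occam's razor argument of \citet{occam}, which \citet{xu} apply to the imitation of deterministic experts. Its counterpart for the empirical distribution is folklore \citep{can}, as is the triangle inequality between conditional and joint total variation. Our lower bound is Assouad's argument with Le Cam's affinity inequality \citep[see][]{yu}, written out in full. A hypercube with one mass parameter and one bias parameter is standard in binary classification \citep{aud,mn}. Our contribution is to supply the reductions that make these tools suffice: \eqref{eq:agree}, \eqref{eq:joint} and \eqref{eq:chi} for the upper bounds, and condition $(*)$ of Lemma~\ref{lem:cube} for the teacher's extra information.

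The closest recent work in method is \citet{lou}, who reduces conditional to joint estimation under KL loss and then applies the bounds of \citet{mou} for smoothed estimators. That route concerns hard labels only, and it does not cover maximum likelihood, whose KL error can be infinite. \citet{lwz} compare full and sampled-label teacher probabilities for reverse KL over a finite policy class. \citet{jf} use realizable PAC bounds to get $1/n$ rates in parametric models with binary quality labels. We use no result from these papers.

\section{Preliminaries}

\paragraph{Notation.} Write $x_+=\max\{x,0\}$, and let $\log$ be the natural logarithm. For distributions $p,q$ on a finite alphabet,
\[
\TV(p,q)=\tfrac12\|p-q\|_1=\sum_x(q(x)-p(x))_+=\max_B\,[q(B)-p(B)].
\]
If $\hat\nu$ is the empirical distribution of $n$ i.i.d.\ draws from $\nu$, the \emph{missing mass} is $\mm(\nu)=\nu(\{x:\hat\nu(x)=0\})$. Throughout, $n\ge1$ and $\delta\in(0,1)$ are arbitrary, and
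\[
\varepsilon_K=\frac{K\log2+\log(1/\delta)}n,\qquad\text{so that}\qquad 2^Ke^{-n\varepsilon_K}=\delta.
\]

\subsection{Common Setup}

The input space $\cS$ and label space $\cA$ have finite sizes $S$ and $A$. An unknown input distribution $\rho$ and an unknown teacher $\pi^\star$ define the joint law $\mu=\rho\times\pi^\star$, that is, $\mu(s,a)=\rho(s)\pi^\star(a|s)$. The pairs $(s_i,a_i)_{i=1}^n$ are i.i.d.\ from $\mu$. Their empirical distribution is $\hat\mu$, and its input marginal is $\hat\rho$. For each sampled pair $(s,a)$ the student receives a \emph{record}, which in the three protocols is respectively
\[
(s,a),\qquad (s,a,\pi^\star(a|s)),\qquad (s,a,\pi^\star(\cdot|s)).
\]
A learner is a possibly randomized map from the $n$ records to a conditional distribution $\hat\pi$.

\subsection{Quantity of Interest}

The error of $\hat\pi$ is
\begin{equation}\label{eq:err}
\err{\hat\pi}=\sum_s\rho(s)\,\TV\big(\hat\pi(\cdot|s),\pi^\star(\cdot|s)\big)=\TV(\rho\times\hat\pi,\mu).
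\end{equation}
We write $R_{\mathsf{hard}}$, $R_{\mathsf{ptl}}$ and $R_{\mathsf{soft}}$ for the minimax risk $\inf_{\hat\pi}\sup_{\rho,\pi^\star}\EE\,\err{\hat\pi}$ under the three protocols. Each upper bound below holds for all $\rho,\pi^\star$ and for every minimizer of the loss in question. The minimizers are derived in Appendix~\ref{app:min}.

\section{Transfer via \textsf{Hard Labels}}

\subsection{Hardness of Estimation}

All three lower bounds are proved in Appendix~\ref{app:lb}. The first is as follows.

\begin{theorem}\label{thm:lb1}
If $A\ge2$, then $R_{\mathsf{hard}}\ge\frac18\min\big\{1,\sqrt{SA/(12n)}\big\}$.
\end{theorem}

\citet{zz} assume $n\ge SA/4$. In that range the minimum is its second term, which gives their rate $\sqrt{SA/n}$.

\subsection{Maximum Likelihood Estimation}

Let $\nll$ minimize $\mathsf{CE_{sgl}}(\pi)=-\sum_i\log\pi(a_i|s_i)$. It returns the empirical label frequencies at each observed input, so
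\begin{equation}\label{eq:mle}
\hat\rho\times\nll=\hat\mu.
\end{equation}
Let $\xi(\pi^\star)=\max_s\min_a(1-\pi^\star(a|s))$, the largest $\TV$ distance from any $\pi^\star(\cdot|s)$ to the set of point masses. The next theorem is proved in Appendix~\ref{app:mle}.

\begin{theorem}\label{thm:mle}
With probability at least $1-\delta$, $\err{\nll}\le\sqrt{2\varepsilon_{SA}}$. Moreover,
\[
\EE\,\err{\nll}\le\min\left\{2\sqrt{\frac{SA}n},\ \sqrt{\frac{2\xi(\pi^\star)SA}n}+\frac Sn\right\}.
\]
\end{theorem}

The two bounds in expectation are the original ones with explicit constants. The original high-probability bound has order $\sqrt{(SA+S\log(S/\delta))/n}$, and ours replaces $S\log(S/\delta)$ by $\log(1/\delta)$.

\section{Transfer via \textsf{Partial SLs}}

\subsection{Hardness with Revealed Probabilities}

\begin{theorem}\label{thm:lb2}
If $A\ge3$, then $R_{\mathsf{ptl}}\ge\frac18\min\{1,SA/(16n)\}$.
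\end{theorem}

The original hypothesis $n\ge S(A-1)/2-1$ gives $2n\ge n+1\ge SA/3$, so in that range the minimum is again its second term.

\subsection{Failure of Empirical Cross-Entropy Loss}

Let $\empce$ minimize $\mathsf{CE_{ptl}}(\pi)=-\sum_i\pi^\star(a_i|s_i)\log\pi(a_i|s_i)$. At each observed input $s$,
\begin{equation}\label{eq:ce}
\empce(a|s)\propto\hat\mu(s,a)\,\pi^\star(a|s).
\end{equation}
Thus the teacher's probabilities are counted twice. Put $\pi^\circ(a|s)=\pi^\star(a|s)^2/\sum_b\pi^\star(b|s)^2$. The following is proved in Appendix~\ref{app:bias}.

\begin{theorem}\label{thm:bias}
Fix $\rho$ and $\pi^\star$, and let $n\to\infty$. Almost surely, $\empce(\cdot|s)\to\pi^\circ(\cdot|s)$ whenever $\rho(s)>0$, and hence $\err{\empce}\to\err{\pi^\circ}$. This limit is zero if and only if $\pi^\star(\cdot|s)$ is uniform on its support for every $s$ with $\rho(s)>0$. In that case $\empce$ and $\nll$ agree on the observed inputs. Otherwise they almost surely differ for all large $n$.
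\end{theorem}

For example, with one input and $\pi^\star=(2/3,1/3)$, the student tends to $(4/5,1/5)$ and its error tends to $2/15$.

\begin{remark}\label{rmk:fix}
\citet{zz} state that the two learners coincide only if each $\pi^\star(\cdot|s)$ is a point mass or uniform on all of $\cA$. They also coincide for $\pi^\star=(1/2,1/2,0)$, and inputs with $\rho(s)=0$ are unconstrained. Theorem~\ref{thm:bias} gives the exact condition. Their conclusion that $\empce$ is biased in general is unaffected.
\end{remark}

\subsection{Empirical Squared Error Logit Loss}

Let $\empsel$ minimize $\mathsf{SEL_{ptl}}(\pi)=\frac12\sum_i[\log\pi(a_i|s_i)-\log\pi^\star(a_i|s_i)]^2$. Then
\begin{equation}\label{eq:sel}
\empsel(a|s)=\pi^\star(a|s)\quad\text{whenever }\hat\mu(s,a)>0.
\end{equation}
This is the only property used in the proof, which is in Appendix~\ref{app:copy}.

\begin{theorem}\label{thm:sel}
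With probability at least $1-\delta$, $\err{\empsel}\le\varepsilon_{SA}$. Moreover, $\EE\,\err{\empsel}\le SA/(en)$.
\end{theorem}

The original high-probability bounds have order
\[
\frac{S\big(A+\sqrt{A\log(S/\delta)}\big)}n\log\frac S\delta\quad(S\ge2),
\qquad
\frac{A+\sqrt A\log(1/\delta)}n\quad(S=1).
\]
Each is at least $\varepsilon_{SA}$. For the first, note that $SA\log(S/\delta)\ge SA\log2+\log(1/\delta)$. For fixed $\delta$, Theorem~\ref{thm:sel} has the order of the lower bound in Theorem~\ref{thm:lb2}, with no logarithmic factor.

\section{Transfer via \textsf{Soft Labels}}

\subsection{A Lower Bound Independent of the Number of Labels}

\begin{theorem}\label{thm:lb3}
If $S\ge2$ and $A\ge2$, then $R_{\mathsf{soft}}\ge\frac18\min\{1,S/(8n)\}$.
\end{theorem}

In the original range $n>S-1$, this bound is $S/(64n)$.

\subsection{Kullback--Leibler Divergence Minimization}

Let $\fullkl$ minimize the full cross-entropy $\mathsf{CE_{ful}}$, or equivalently $\sum_i\KL(\pi^\star(\cdot|s_i)\|\pi(\cdot|s_i))$. Then
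\begin{equation}\label{eq:full}
\fullkl(\cdot|s)=\pi^\star(\cdot|s)\quad\text{whenever }\hat\rho(s)>0.
\end{equation}

\begin{theorem}\label{thm:full}
With probability at least $1-\delta$, $\err{\fullkl}\le\varepsilon_S$. Moreover, $\EE\,\err{\fullkl}\le S/(en)$.
\end{theorem}

The proof is shared with Theorem~\ref{thm:sel}. It removes the factor $\sqrt S$ from the original high-probability bound, which has order $(S+\sqrt S\log(1/\delta))/n$.

\section{Conclusion}

The errors of the three optimal students are at most $2\TV(\hat\mu,\mu)$, $\mm(\mu)$ and $\mm(\rho)$. Each of these quantities concerns a single i.i.d.\ sample of fixed size, and a union bound over subsets controls it.

The lower bound explains the gap between the rates. A hidden sign carried by mass $w$ with bias $\gamma$ costs the student about $w\gamma$, and hard labels cannot determine it while $w\gamma^2\le1/(4n)$. So the worst teacher spends all its mass and uses a small bias, which produces the square root. Revealed probabilities expose the sign at the first visit. The mass $w$ must then be of order $1/n$, and the rate is the number of signs divided by $n$.

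\appendix

\section{Derivation of the Minimizers}\label{app:min}

By Gibbs' inequality, if $c$ is a nonzero vector with nonnegative entries, then $-\sum_ac_a\log p(a)$ is minimized over distributions exactly at $p\propto c$. Taking $c_a=\hat\mu(s,a)$ and $c_a=\hat\mu(s,a)\pi^\star(a|s)$ at each observed input gives \eqref{eq:mle} and \eqref{eq:ce}. At unobserved inputs both sides of \eqref{eq:mle} vanish. The squared error and KL objectives are sums of nonnegative terms that vanish at $\pi^\star$. Hence every term vanishes at a minimizer, which gives \eqref{eq:sel} and \eqref{eq:full}.

\section{Information-Theoretic Arguments}\label{app:lb}

\subsection{One Construction for the Three Protocols}

A \emph{cell} is a set of two distinct pairs $(s,a),(s,a')$ with the same input. Fix $m\ge1$ disjoint cells $C_j=\{x_j^+,x_j^-\}$, a mass $w\in(0,1/m]$ and a bias $\gamma\in(0,1]$. For $\tau\in\{-1,1\}^m$, set
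\[
\mu_\tau(x_j^\pm)=\frac w2(1\pm\gamma\tau_j),
\]
and put the remaining mass $1-mw$, if there is any, on a fixed pair $x_0$ outside the cells. The input marginal $\rho$ of $\mu_\tau$ does not depend on $\tau$. Write $\mu_\tau=\rho\times\pi_\tau$, with $\pi_\tau(\cdot|s)$ uniform when $\rho(s)=0$. Let $\tau^j$ be $\tau$ with its $j$th sign flipped.

\begin{lemma}\label{lem:cube}
Fix a protocol. Suppose that $w\gamma^2\le1/(4n)$ and that, for all $\tau$ and $j$,
\begin{itemize}
\item[$(*)$] every pair with positive mass under both $\mu_\tau$ and $\mu_{\tau^j}$ yields the same record under both.
\end{itemize}
Then the minimax risk is at least $mw\gamma/8$.
\end{lemma}

\begin{proof}
Fix $\tau$ and $j$, and let $P$ and $Q$ be the laws of the sequence $z$ of $n$ records under $\tau$ and $\tau^j$. By $(*)$ and independence,
\[
\sum_z\sqrt{P(z)Q(z)}=\Big(\sum_x\sqrt{\mu_\tau(x)\mu_{\tau^j}(x)}\Big)^n=\big(1-w+w\sqrt{1-\gamma^2}\big)^n\ge(1-w\gamma^2)^n\ge\frac34.
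\]
Since $PQ\le\min\{P,Q\}(P+Q)$, Cauchy--Schwarz gives $\sum_z\min\{P(z),Q(z)\}\ge\frac12(\frac34)^2\ge\frac14$.

Given a learner with output $\hat\pi$ on $z$, let $\ell_j(z,\tau)$ be $\frac12\sum_{x\in C_j}|(\rho\times\hat\pi)(x)-\mu_\tau(x)|$, averaged over the learner's own randomness. The triangle inequality gives $\ell_j(z,\tau)+\ell_j(z,\tau^j)\ge w\gamma$. Therefore
\[
\EE_\tau\,\ell_j(z,\tau)+\EE_{\tau^j}\,\ell_j(z,\tau^j)\ge w\gamma\sum_z\min\{P(z),Q(z)\}\ge\frac{w\gamma}4.
\]
The two terms on the left have the same average over $\tau$, which is thus at least $w\gamma/8$. By \eqref{eq:err}, the risk under $\tau$ is at least $\sum_j\EE_\tau\,\ell_j(z,\tau)$. Its average over $\tau$ is therefore at least $mw\gamma/8$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lb1}, \ref{thm:lb2} and~\ref{thm:lb3}}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Pair up the labels at every input, giving $m=S\lfloor A/2\rfloor\ge SA/3$ cells. Take $w=1/m$ and $\gamma^2=\min\{1,m/(4n)\}$. A record is just the pair, so $(*)$ holds, and Lemma~\ref{lem:cube} gives $R_{\mathsf{hard}}\ge\gamma/8$.
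\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:lb2} and~\ref{thm:lb3}]
Take $\gamma=1$ and $w=\min\{1/m,1/(4n)\}$, so that $mw\gamma/8=\frac18\min\{1,m/(4n)\}$. As $\gamma=1$, no pair in $C_j$ has positive mass under both $\mu_\tau$ and $\mu_{\tau^j}$. Hence $(*)$ concerns only $x_0$ and the pairs in other cells.

For \textsf{Partial SLs}, reserve one label for $x_0$ and pair up the other labels at every input. This gives $m=S\lfloor(A-1)/2\rfloor\ge SA/4$ cells. Outside $C_j$, the revealed number $\mu_\tau(s,a)/\rho(s)$ does not depend on $\tau_j$, so $(*)$ holds.

For \textsf{Soft Labels}, reserve one input for $x_0$ and place one cell at each other input. This gives $m=S-1\ge S/2$ cells. Flipping $\tau_j$ changes $\pi_\tau(\cdot|s)$ only at the input of $C_j$, so $(*)$ holds.
\end{proof}

\section{Arguments for Specific Learners}

\subsection{Proof of Theorems~\ref{thm:sel} and~\ref{thm:full}}\label{app:copy}

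\begin{proof}
If $\hat\pi(a|s)=\pi^\star(a|s)$ for all pairs outside a set $U\subseteq\cS\times\cA$, then
\begin{equation}\label{eq:agree}
\err{\hat\pi}=\sum_{(s,a)\in U}\rho(s)\big(\pi^\star(a|s)-\hat\pi(a|s)\big)_+\le\mu(U).
\end{equation}
So \eqref{eq:sel} gives $\err{\empsel}\le\mm(\mu)$, and \eqref{eq:full} gives $\err{\fullkl}\le\mm(\rho)$. Apply Lemma~\ref{lem:union}(i) with $K=SA$ and $K=S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

Write $\hat\pi=\nll$, so that $\hat\rho\times\hat\pi=\hat\mu$ by \eqref{eq:mle}.

\begin{proof}[Proof of the high-probability bound]
By the triangle inequality, and because taking marginals does not increase total variation,
\begin{equation}\label{eq:joint}
\err{\hat\pi}\le\TV(\rho\times\hat\pi,\hat\rho\times\hat\pi)+\TV(\hat\mu,\mu)=\TV(\rho,\hat\rho)+\TV(\hat\mu,\mu)\le2\TV(\hat\mu,\mu).
\end{equation}
Apply Lemma~\ref{lem:union}(ii) with $K=SA$.
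\end{proof}

\begin{proof}[Proof of the bounds in expectation]
Discard the inputs with $\rho(s)=0$. Pointwise, $\rho\le\rho+\hat\rho^2/\rho=2\hat\rho+(\hat\rho-\rho)^2/\rho$. Multiplying by $\TV(\hat\pi(\cdot|s),\pi^\star(\cdot|s))\in[0,1]$ and summing over $s$ gives
\begin{equation}\label{eq:chi}
\err{\hat\pi}\le\|\hat\mu-\hat\rho\times\pi^\star\|_1+\sum_s\frac{(\hat\rho(s)-\rho(s))^2}{\rho(s)}.
\end{equation}
The last sum has mean $\sum_s(1-\rho(s))/n\le S/n$. The $(s,a)$ entry of $\hat\mu-\hat\rho\times\pi^\star$ is the average of the $n$ i.i.d.\ centered variables $\mathbf 1\{s_i=s\}(\mathbf 1\{a_i=a\}-\pi^\star(a|s))$, each of variance $\rho(s)\pi^\star(a|s)(1-\pi^\star(a|s))$. Summed over $(s,a)$, these variances equal
\[
v=\sum_s\rho(s)\Big(1-\sum_a\pi^\star(a|s)^2\Big)\le1-(1-\xi(\pi^\star))^2\le\min\{1,2\xi(\pi^\star)\}.
\]
Cauchy--Schwarz now yields $\EE\,\err{\hat\pi}\le\sqrt{vSA/n}+S/n$, which gives the instance-dependent bound. If $n\ge S$, this is also at most $2\sqrt{SA/n}$. If $n<S$, that bound holds because the error is at most $1$.
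\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

\begin{proof}
By the strong law, $\hat\mu\to\mu$ almost surely. So at every $s$ with $\rho(s)>0$, \eqref{eq:ce} gives $\empce(\cdot|s)\to\pi^\circ(\cdot|s)$, and \eqref{eq:mle} gives $\nll(\cdot|s)\to\pi^\star(\cdot|s)$. The two limits are equal exactly when all nonzero entries of $\pi^\star(\cdot|s)$ are equal. In that case the factor $\pi^\star(a|s)$ in \eqref{eq:ce} is constant over the labels observed at $s$, so the two learners agree at $s$ once it is observed.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

We use Hoeffding's inequality \citep{hoef} in the following form: if $X\sim\mathsf{Binomial}(n,p)$ and $t>0$, then $\PP(p-X/n>t)\le e^{-2nt^2}$.

\begin{lemma}\label{lem:union}
Let $\hat\nu$ be the empirical distribution of $n$ i.i.d.\ draws from a distribution $\nu$ on $K$ points. Then
\begin{itemize}
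\item[\textup{(i)}] $\PP(\mm(\nu)>\varepsilon_K)\le\delta$ and $\EE\,\mm(\nu)\le K/(en)$;
\item[\textup{(ii)}] $\PP\big(\TV(\hat\nu,\nu)>\sqrt{\varepsilon_K/2}\big)\le\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
The event in (i) requires some set $B$ with $\nu(B)>\varepsilon_K$ to receive no sample. The event in (ii) requires some set $B$ to satisfy $\nu(B)-\hat\nu(B)>\sqrt{\varepsilon_K/2}$. For a fixed $B$, each of these has probability at most $e^{-n\varepsilon_K}$: the first because $(1-\nu(B))^n\le e^{-n\nu(B)}$, the second by Hoeffding's inequality. There are $2^K$ sets, and $2^Ke^{-n\varepsilon_K}=\delta$. Finally, $\EE\,\mm(\nu)=\sum_x\nu(x)(1-\nu(x))^n\le K/(en)$, since $pe^{-np}\le1/(en)$ for all $p\ge0$.
\end{proof}

\end{document}
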